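\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}
\title{Kuhn's Theorem for Playable Strategies in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a pure strategy in continuous time playable if it has exactly one play against every nonanticipative opponent. We prove two versions of Kuhn's Theorem for such strategies. Every consistent assignment of outcome distributions to all opponents comes from a lottery over playable pure strategies, measurable against each opponent separately. Every uniform total variation limit of discrete-time behavior strategies comes from a jointly Borel mixture of playable pure strategies.

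Consequently, Brownian motion with bounded controlled drift can be generated by one random law of motion under which every feedback, including Tsirelson's, has a unique play, distributed as the weak solution. The law of motion can be taken jointly Borel for controls with a prescribed, arbitrarily weak, $L^2$ modulus. When such controls switch among finitely many L\'evy processes, a playable law of motion exists if and only if no two of the processes are mutually singular.
\end{abstract}

\section{Introduction}

A player can randomize by drawing a pure strategy at the outset, or by drawing his actions as the game unfolds. Kuhn (1953) proved that in finite games with perfect recall the two procedures lead to the same outcomes, and Aumann (1964) extended the result to discrete-time games with standard Borel action spaces. For stopping times the equivalence is due to Solan, Tsirelson, and Vieille (2012) in discrete time and to Shmaya and Solan (2014) in continuous time.

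Shmaya and Solan left open how to state such a theorem for other continuous-time games, and they identified the obstacle: when players react to each other, a strategy profile need not determine a play. Two players who copy each other's current action have many plays. If one copies and the other mismatches, they have none.

The literature has two main ways around this obstacle. The first restricts the strategies, by limiting switches or by imposing inertia or delay (Simon and Stinchcombe, 1989; Stinchcombe, 1992; Bergin and MacLeod, 1993; Cardaliaguet and Rainer, 2013; Kamada and Rao, 2023). Al\'os-Ferrer and Ritzberger (2008) and Rapsch (2025) explain why unrestricted extensive forms in continuous time are ill posed.

The second way, the \emph{weak formulation}, is used when the players see a noisy signal (Sannikov, 2007; Possama\"i, Touzi, and Zhang, 2020). It admits all feedback strategies, but it attaches to a profile only a probability distribution, and not a play for each realization of chance. This seems unavoidable, because Tsirelson (1975) found a bounded nonanticipative functional $g$ for which
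\begin{equation}\label{eq:sde}
\rmd X_t=g_t(X)\,\rmd t+\rmd Z_t,\qquad X_0=0,
\end{equation}
has no solution adapted to the Brownian motion $Z$. Equations of this kind also show that a random nonanticipative response need not be a measurable mixture of pure ones (Beiglb\"ock and Lacker, 2018).

In this paper we treat randomization and play paths together. Our pure strategies are all Borel maps that have exactly one play against every nonanticipative opponent, who may react instantaneously. Following the idea behind the distribution stopping times of Shmaya and Solan, we define a \emph{distribution strategy} as a family of outcome distributions, one for each opponent, such that the probability of a play depends only on what the opponent does along that play. We prove the following.

\begin{itemize}
\item Every \emph{behavior strategy}, meaning a total variation limit of discrete-time behavior strategies that is uniform over opponents, is equivalent to a mixed strategy in Aumann's sense (Theorem \ref{th:behavior}). Profiles of such strategies have well-defined outcomes in games with finitely many players (Theorem \ref{th:games}).
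\item Every distribution strategy is equivalent to a lottery over pure strategies (Theorem \ref{th:distribution}). No regularity is assumed, but the lottery is measurable only against each opponent separately. An example shows that joint measurability can fail.
\item One random law of motion, chosen before the strategies, gives every feedback $g$ with a given bound a unique play whose distribution is that of the weak solution of \eqref{eq:sde}. As a lottery it serves all these feedbacks. As a Borel function of a uniform seed and the control path, it serves all feedbacks whose controls obey a prescribed $L^2$ modulus, which may be arbitrarily weak (Theorem \ref{th:brownian}). We do not know whether the modulus can be dropped.
\item When controls with such a modulus switch among finitely many L\'evy processes, a playable law of motion exists exactly when no two of the processes are mutually singular (Theorem \ref{th:levy}).
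\end{itemize}
Thus the missing play in Tsirelson's example is caused by one way of implementing Nature's behavior, namely adding a fixed Brownian path to the integrated control. Another implementation of the same behavior has a play against every feedback. For point processes, thinning a Poisson measure is a classical implementation of this type (see Br\'emaud and Massouli\'e, 1996).

Several ingredients have precedents. The fixed-point argument in Lemma \ref{le:play} is that of Priess-Crampe and Ribenboim (1993); see also Naundorf (2000). Distribution strategies are an analog of realization plans (von Stengel, 1996). The rejection rule in Lemma \ref{le:stable} adapts to an interactive setting the couplings that keep two processes together for as long as possible (Ernst, Kendall, Roberts, and Rosenthal, 2019). Hummel and Jaffe (2023) construct such couplings for Brownian motions with constant drifts. Couplings of two discrete interactive systems appear in Maurer, Pietrzak, and Renner (2007) and Lanzenberger and Maurer (2020), and coupling a convergent sequence so that it is eventually constant is a standard device (Thorisson, 2000). The point here is that one coupling serves all opponents, and that its limit consists of playable pure strategies.

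Section \ref{section:definitions} introduces the strategy concepts, and Section \ref{section:equivalent} proves the two equivalence theorems. Section \ref{section:problems} applies them to controlled processes, and Section \ref{section:games} to games.

\section{Pure and Random Strategies}
\label{section:definitions}

We take the viewpoint of one player, who may be Nature. Let $\lambda$ be Lebesgue measure on $I=[0,1]$. For probability measures, $\|Q-Q'\|=\sup_C|Q(C)-Q'(C)|$. We freely use standard facts on standard Borel spaces: disintegration, jointly Borel densities of kernels, realization of a kernel by a uniform variable, and the fact that a map with a Borel graph is Borel.

\subsection{On Plays and Pure Strategies}

Let $D$ be the set of dyadic rationals in $[0,1)$. A \emph{path} in a standard Borel space $E$ is an element of $E^D$. A right-continuous function is coded by its values on $D$, and an integrable function by those of its primitive. The \emph{splitting time} of two paths is
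\[ s(x,x'):=\inf\{q\in D\colon x_q\ne x'_q\},\qquad \inf\emptyset=\infty. \]
It satisfies
\begin{equation}\label{eq:ultra}
s(x,x'')\ge\min\{s(x,x'),s(x',x'')\},
\end{equation}
with equality when the two numbers on the right differ. The \emph{history} $x^t$ is the path that equals $x$ at times $q<t$ and equals a fixed default value at times $q\ge t$. Thus $x^t=x'^t$ if and only if $s(x,x')\ge t$.

The player produces a path in $A=E^D$. He observes a path in $B$, a nonempty Borel set of paths in some standard Borel space. Everyone else is summarized by an environment.

\begin{definition}
An \emph{environment} is a Borel map $g\colon A\to B$ that is nonanticipative: $s(g(a),g(a'))\ge s(a,a')$ for all $a,a'$. The set of environments is $\G$. A \emph{play} of a map $f\colon B\to A$ against $g$ is a path $a$ with $a=f(g(a))$.
\end{definition}

\begin{definition}
A map $f$ between sets of paths is \emph{strictly causal} if for all $t\in[0,1]$,
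\[ s(b,b')\ge t\quad\Longrightarrow\quad s(f(b),f(b'))>t. \]
A \emph{pure strategy} is a strictly causal Borel map $f\colon B\to A$.
\end{definition}

The reaction time need not be bounded away from zero, even locally. The next lemma shows that this definition is forced by playability.

\begin{lemma}\label{le:play}
A strictly causal map $F\colon A\to A$ has exactly one fixed point. A Borel map $f\colon B\to A$ has exactly one play against every environment if and only if it is a pure strategy.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, call $a$ a $t$-solution if $s(a,F(a))\ge t$. Two $t$-solutions satisfy $s(a,a')\ge t$. Otherwise $s(a,F(a))$, $s(F(a),F(a'))$, and $s(F(a'),a')$ would all exceed $s(a,a')$, contrary to \eqref{eq:ultra}. Let $T$ be the supremum of the $t$ for which a $t$-solution exists. Pasting the histories of these solutions gives a $T$-solution $a$. Since $s(F(a),F(F(a)))>T$, we must have $T=1$. The $1$-solutions are the fixed points, so there is exactly one.

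If $f$ is a pure strategy, apply this to $F=f\circ g$. If it is not, there are $b,b'$ and $t\le1$ with $s(b,b')\ge t\ge s(f(b),f(b'))$. Put $g(a)=b$ if $s(a,f(b))>t$, and $g(a)=b'$ otherwise. Then $g$ is an environment, and $f(b)$ and $f(b')$ are distinct plays.
\end{proof}

\subsection{On Mixed and Behavior Strategies}

\begin{definition}
A \emph{mixed strategy} is a Borel map $\mu\colon I\times B\to A$ such that $\mu(r,\cdot)$ is a pure strategy for every seed $r\in I$.
\end{definition}

The play of $\mu(r,\cdot)$ against $g$ is a Borel function of $r$, because its graph is Borel. Denote its distribution under $\lambda$ by $Q^\mu_g$. The following weaker concept drops Aumann's requirement of joint measurability.

\begin{definition}
A \emph{lottery} is a probability measure on the set of pure strategies, equipped with the smallest $\sigma$-algebra for which the play against each $g\in\G$ is measurable.
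\end{definition}

We define behavior strategies through discrete time. The grid of \emph{order} $m$ consists of the times $t_k=k2^{-m}$. At stage $k$ the player knows $\eta_k=(a^{t_k},b^{t_k})$ and chooses the segment $x_k=(a_q)_{t_k\le q<t_{k+1}}$. A \emph{discrete behavior strategy} $\beta$ of order $m$ is a list of Borel kernels $\beta_k(\eta_k,\rmd x_k)$, $0\le k<2^m$. Against $g$, the history $b^{t_k}=g(a)^{t_k}$ is a function of $a^{t_k}$, so the kernels determine a distribution $Q^\beta_g$ on $A$.

A mixed strategy is \emph{discrete} of order $m$ if the $k$th segment of $\mu(r,b)$ is a Borel function of $(r,b^{t_k})$. Every map of this form is strictly causal in $b$, and is also discrete of every higher order.

\begin{lemma}[Aumann, 1964]\label{le:aumann}
The discrete mixed strategies and the discrete behavior strategies of order $m$ induce the same families $(Q_g)_{g\in\G}$.
\end{lemma}

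\begin{proof}
Given $\beta$, realize each kernel with its own uniform variable. Given $\mu$, start from $\pi_0=\lambda$. Let $\beta_k(\eta_k,\cdot)$ be the distribution of the $k$th segment when the seed has distribution $\pi_k(\eta_k)$, and let $\pi_{k+1}$ be a Borel disintegration of $\pi_k(\eta_k)$ given that segment. Against any $g$, the history $\eta_{k+1}$ is a function of $(\eta_k,x_k)$. By induction, $\pi_k(\eta_k)$ is the conditional distribution of the seed given $\eta_k$, and hence $Q^\beta_g=Q^\mu_g$.
\end{proof}

\begin{definition}
A \emph{behavior strategy} is a family $Q=(Q_g)_{g\in\G}$ of distributions on $A$ for which there are discrete behavior strategies $\beta^n$ with $\sup_{g\in\G}\|Q^{\beta^n}_g-Q_g\|\to0$.
\end{definition}

In other words, the expected payoffs of $\beta^n$ converge uniformly over environments and over Borel payoff functions bounded by one.

\subsection{On Distribution Strategies}

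\begin{definition}
A \emph{distribution strategy} is a family $Q=(Q_g)_{g\in\G}$ of distributions on $A$ such that $Q_g(C)=Q_h(C)$ for all $g,h\in\G$ and all Borel sets $C\subseteq\{g=h\}$.
\end{definition}

This concept covers every way of choosing a map at random that generates plays.

\begin{lemma}\label{le:local}
Let $(f_\omega)$ be any family of maps from $B$ to $A$, indexed by a probability space. Suppose that for every $g\in\G$ there is a random path $X_g$ that is a.s.\ the only play of $f_\omega$ against $g$. Then the distributions of the paths $X_g$ form a distribution strategy.
\end{lemma}

\begin{proof}
A path in $\{g=h\}$ is a play against $g$ if and only if it is a play against $h$. So for $C\subseteq\{g=h\}$ the events $\{X_g\in C\}$ and $\{X_h\in C\}$ coincide a.s.
\end{proof}

In particular, mixed strategies and lotteries induce distribution strategies. By Lemma \ref{le:aumann} and a passage to the limit, every behavior strategy is a distribution strategy.

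\section{Equivalence between Random Strategies}
\label{section:equivalent}

\begin{definition}
Two random strategies, of any of the above types, are \emph{equivalent} if they induce the same distribution $Q_g$ against every $g\in\G$.
\end{definition}

Both equivalence theorems rely on the next lemma. A pointwise limit of pure strategies need not be strictly causal, but limits that are reached after finitely many steps are preserved by some pure strategy.

\begin{lemma}\label{le:limit}
For any pure strategies $f_1,f_2,\dots$ there is a pure strategy $f$ such that $f(b)=a$ whenever $f_n(b)=a$ for all large $n$. If the $f_n$ are jointly Borel in $b$ and a parameter, then so is $f$.
\end{lemma}

\begin{proof}
The sets
\[ J_n(b):=\{t\in[0,1]\colon s(f_k(b),f_{k+1}(b))>t\text{ for all }k\ge n\} \]
are initial segments of $[0,1]$ that increase with $n$. Let $J(b)$ be their union. We distinguish two cases.
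\begin{enumerate}[(i)]
\item If $J_n(b)=J(b)$ for some $n$, take the least such $n$ and set $f(b)=f_n(b)$.
\item Otherwise $J(b)$ has no maximum, so $J(b)=[0,\theta)$. For $q<\theta$ the sequence $f_n(b)_q$ is eventually constant, and we let $f(b)_q$ be its final value. For $q\ge\theta$ we use the default value.
\end{enumerate}
The map $f$ is Borel, jointly with any parameter, because $J_n(b)$ is determined by $\inf_{k\ge n}s(f_k(b),f_{k+1}(b))$ and by whether this infimum is attained.

In both cases,
\begin{equation}\label{eq:follow}
t\in J_n(b)\quad\Longrightarrow\quad s(f(b),f_n(b))>t.
\end{equation}
In case (i) this follows from \eqref{eq:ultra}. In case (ii), pick $l\ge n$ and $t'\in J_l(b)$ with $t'>t$. Then $s(f(b),f_l(b))\ge t'$ and $s(f_l(b),f_n(b))>t$. Taking $t=1$ in \eqref{eq:follow} shows that $f$ has the required values.

It remains to check strict causality. Let $s(b,b')\ge t$. Then $s(f_k(b),f_k(b'))>t$ for every $k$, so $J_n(b)\cap[0,t]=J_n(b')\cap[0,t]$ for every $n$. If $t$ belongs to some $J_n(b)$, then \eqref{eq:follow}, applied to $b$ and $b'$, gives $s(f(b),f(b'))>t$. If not, then $J_n(b)=J_n(b')$ for every $n$. In case (i) the same $f_n$ is then used at $b$ and at $b'$. In case (ii) we have $\theta\le t$, and hence $f(b)=f(b')$.
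\end{proof}

\subsection{On the Implementation of Behavior Strategies}

Put $\phi(\delta)=\delta(1+\log(1/\delta))$ for $0<\delta\le1$, and $\phi(0)=0$. The following lemma says that a small change of behavior can be implemented by a rare change of play. The bound does not depend on the number of stages, and the construction does not depend on the environment.

\begin{lemma}\label{le:stable}
Let $\mu$ be a discrete mixed strategy and $\beta'$ a discrete behavior strategy. There is a discrete mixed strategy $\mu'$ equivalent to $\beta'$, which uses the seed of $\mu$ and an additional independent seed, such that for every $g\in\G$,
\[ P(\text{the plays of $\mu$ and $\mu'$ against $g$ differ})\le\phi\big(\|Q^\mu_g-Q^{\beta'}_g\|\big). \]
\end{lemma}

\begin{proof}
By Lemma \ref{le:aumann} we may assume that $\mu$ and $\beta'$ have the same order, with $L$ stages, and that $\mu$ is equivalent to a discrete behavior strategy $\beta$ of that order. Let $p_k$ and $p'_k$ be jointly Borel densities of $\beta_k$ and $\beta'_k$ with respect to $\nu_k=(\beta_k+\beta'_k)/2$. Define weights in $[0,1]$ along each history, with $0/0=0$, and subprobability kernels, by
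\[ w_0=1,\qquad w_{k+1}=\frac{\min\{w_kp_k,p'_k\}}{p'_k},\qquad \alpha_k=\min\{w_kp_k,p'_k\}\,\nu_k=w_{k+1}\beta'_k. \]

Under $\mu'$ the player starts out \emph{loyal}. At stage $k$, a loyal player looks at the segment prescribed by $\mu$ and accepts it with probability $\min\{1,p'_k/(w_kp_k)\}$, taken to be $1$ if $w_kp_k=0$. If he rejects it, he is disloyal from then on. A disloyal player, including one who has just rejected, draws his segment from the normalization of $\beta'_k-\alpha_k$, or from $\beta'_k$ if this measure vanishes. All these draws use fresh uniform variables. This defines a discrete mixed strategy.

Fix $g$. We claim that $\eta_k$ is distributed as under $Q^{\beta'}_g$, and that the conditional probability of entering stage $k$ loyal, given $\eta_k$, is $w_k$. Assume this for $k$. A loyal player has followed the play of $\mu$, and his loyalty depends only on the earlier segments of that play and on independent variables. Given $\eta_k$ and loyalty, the prescribed segment therefore has distribution $\beta_k$. Hence, given $\eta_k$, the probability of staying loyal and playing in $\rmd x_k$ is $\alpha_k(\rmd x_k)$. The remaining probability is distributed as $\beta'_k-\alpha_k$. So $x_k$ has distribution $\beta'_k$, and the new conditional probability of loyalty is $\rmd\alpha_k/\rmd\beta'_k=w_{k+1}$. The claim follows, and $\mu'$ is equivalent to $\beta'$.

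Let $\ell_k=\prod_{j<k}p_j$ and $\ell'_k=\prod_{j<k}p'_j$. These are the densities of $\eta_k$ under $Q^\beta_g$ and $Q^{\beta'}_g$ with respect to its distribution under $Q^\nu_g$. The density $d_k=w_k\ell'_k$ of the loyal histories satisfies $d_{k+1}=\min\{d_kp_k,\ell'_{k+1}\}$. Thus $d_L\le\ell_L$, and $d_L/\ell_L=\min_{0\le k\le L}\ell'_k/\ell_k$ where $\ell_L>0$. It follows that
\[ P(\text{a rejection occurs})=\int_0^1Q^\beta_g(C_y)\,\rmd y,\qquad C_y:=\{\ell'_k<(1-y)\ell_k\text{ for some }k\}. \]
Splitting $C_y$ according to the first such $k$ gives $Q^{\beta'}_g(C_y)\le(1-y)Q^\beta_g(C_y)$. With $\delta=\|Q^\beta_g-Q^{\beta'}_g\|$ we obtain $Q^\beta_g(C_y)\le\min\{1,\delta/y\}$. The integral of this bound is $\phi(\delta)$.
\end{proof}

\begin{theorem}\label{th:behavior}
For every sequence $(\beta^n)$ of discrete behavior strategies there is a mixed strategy $\mu$ such that $\|Q^{\beta^n}_g-Q^\mu_g\|\to0$ for every $g\in\G$ that satisfies
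\begin{equation}\label{eq:summable}
\sum_n\phi\big(\|Q^{\beta^{n+1}}_g-Q^{\beta^n}_g\|\big)<\infty.
\end{equation}
In particular, every behavior strategy is equivalent to a mixed strategy.
\end{theorem}

\begin{proof}
Split the seed into a sequence of independent uniform variables. Let $\mu^1$ be a discrete mixed strategy equivalent to $\beta^1$, and obtain $\mu^{n+1}$ from $\mu^n$ and $\beta^{n+1}$ by Lemma \ref{le:stable}. Apply Lemma \ref{le:limit} to the maps $\mu^n(r,\cdot)$ to get a mixed strategy $\mu$.

Suppose that $g$ satisfies \eqref{eq:summable}. By the Borel--Cantelli Lemma, for almost every $r$ the plays of $\mu^n(r,\cdot)$ against $g$ equal one path $a$ for all large $n$. This means that $\mu^n(r,g(a))=a$ for all large $n$, so $\mu(r,g(a))=a$. Hence $a$ is the play of $\mu(r,\cdot)$, and
\begin{equation}\label{eq:tail}
P(\text{the plays of $\mu$ and $\mu^n$ against $g$ differ})\le\sum_{k\ge n}\phi\big(\|Q^{\beta^{k+1}}_g-Q^{\beta^k}_g\|\big).
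\end{equation}
This proves the first assertion. For a behavior strategy $Q$, pass to a subsequence with $\sup_g\|Q^{\beta^n}_g-Q_g\|\le2^{-n}$. Then \eqref{eq:summable} holds for every $g$.
\end{proof}

The bound \eqref{eq:tail} in one direction, and Lemma \ref{le:aumann} in the other, identify the mixed counterparts of behavior strategies.

\begin{corollary}
A family $Q$ is a behavior strategy if and only if it is induced by a mixed strategy $\mu$ with the following property. For every $\ep>0$ there is a discrete mixed strategy on the same seed whose play, against each environment, equals that of $\mu$ with probability at least $1-\ep$.
\end{corollary}

\subsection{On the Implementation of Distribution Strategies}

\begin{theorem}\label{th:distribution}
A family $(Q_g)_{g\in\G}$ is induced by a lottery if and only if it is a distribution strategy.
\end{theorem}

Necessity is Lemma \ref{le:local}. For sufficiency, fix a distribution strategy $Q$. For $g,h\in\G$ let
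\[ \tau_{gh}(a):=\min\{1,s(g(a),h(a))\}. \]
By \eqref{eq:ultra}, the function $\tau=\tau_{gh}$ satisfies
\begin{equation}\label{eq:stop}
\min\{\tau(a),s(a,a')\}=\min\{\tau(a'),s(a,a')\},
\end{equation}
and so does any maximum of such functions. For such a $\tau$, the relation $s(a,a')>\tau(a)$ is an equivalence relation, and $\tau$ is constant on its classes. Let $\calI(\tau)$ be the $\sigma$-algebra of Borel unions of classes. These are the events that are decided immediately after $\tau$.

The first step is that a distribution strategy cannot react instantly.

\begin{lemma}\label{le:germ}
The measures $Q_g$ and $Q_h$ coincide on $\calI(\tau_{gh})$.
\end{lemma}

\begin{proof}
For $C\in\calI(\tau_{gh})$, let $e$ equal $g$ on $C$ and $h$ off $C$. If $a\in C$ and $a'\notin C$, then $s(a,a')\le s(g(a),h(a))$, so $s(g(a),h(a'))\ge s(a,a')$ by \eqref{eq:ultra}. Thus $e$ is an environment, and $1=Q_e(A)=Q_g(C)+Q_h(A\setminus C)$.
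\end{proof}

Call the pairs $(g,a)$ and $(h,a')$ \emph{compatible} if $s(a,a')>\tau_{gh}(a)$. By \eqref{eq:stop} this relation is symmetric.

\begin{lemma}\label{le:extend}
If $(h_1,a_1),(h_2,a_2),\dots$ are pairwise compatible, then some pure strategy has the play $a_i$ against $h_i$ for every $i$.
\end{lemma}

\begin{proof}
Put $b_i=h_i(a_i)$. If $s(b_i,b_j)\ge t$ with $t\le1$, then $s(a_i,a_j)>t$. Otherwise \eqref{eq:ultra} would give $\tau_{h_ih_j}(a_i)\ge s(a_i,a_j)$.

Let $f_n(b)=a_i$, where $i$ is the least index that maximizes $s(b,b_i)$ over $i\le n$. Suppose that $s(b,b')\ge t$. If this maximum is smaller than $t$, then $b$ and $b'$ select the same index. Otherwise they select indices $i,j$ with $s(b_i,b_j)\ge t$. So $f_n$ is a pure strategy. Since $f_n(b_i)=a_i$ for $n\ge i$, Lemma \ref{le:limit} completes the proof.
\end{proof}

We now construct compatible random plays, one environment at a time. We use the theorem of Goldstein (1979), see also Thorisson (2000, Chapter 4): if the distributions of two random sequences in a standard Borel space agree on the tail $\sigma$-algebra, then the sequences can be coupled so that a.s.\ they coincide from some index on.

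\begin{lemma}\label{le:step}
Let $\emptyset\ne\calH\subseteq\G$, and let $(X_h)_{h\in\calH}$ be random paths with distributions $Q_h$, such that any two of the pairs $(h,X_h)$ are a.s.\ compatible. Let $V$ be an independent uniform variable and let $g\in\G$. There is a random path $X_g$, a Borel function of $V$ and of countably many $X_h$, that has distribution $Q_g$ and for which $(g,X_g)$ is a.s.\ compatible with each $(h,X_h)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to a countable family.}
Choose a sequence $h_1,h_2,\dots$ in $\calH$ that maximizes $\int\sup_i\tau_{gh_i}\,\rmd Q_g$ and, subject to this, maximizes the $Q_g$-probability that the supremum is attained. Both maxima exist, as one sees by taking countable unions of sequences. For each $h\in\calH$ and $Q_g$-almost every $a$, there is then an $i$ with $\tau_{gh_i}(a)\ge\tau_{gh}(a)$.

Suppose that $X_g$ has distribution $Q_g$ and is compatible with every $X_{h_i}$. Fix $h$, put $t=\tau_{gh}(X_g)$, and pick $i$ with $\tau_{gh_i}(X_g)\ge t$. Then $s(X_g,X_{h_i})>t$ and $\tau_{h_ih}(X_g)\ge t$. By \eqref{eq:stop}, $\tau_{h_ih}(X_{h_i})\ge t$. Hence $s(X_{h_i},X_h)>t$, and so $s(X_g,X_h)>t$. It therefore suffices to treat the $h_i$.

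\emph{Step 2: Finitely many environments.}
Let $\tau_n=\max_{i\le n}\tau_{gh_i}$, and let $C_{n,i}$ be the set of paths at which $i$ is the least maximizing index. By \eqref{eq:stop},
\begin{equation}\label{eq:cells}
C\cap C_{n,i}\in\calI(\tau_{gh_i})\qquad\text{for every }C\in\calI(\tau_n).
\end{equation}
By Lemma \ref{le:germ}, the events $\Omega_{n,i}=\{X_{h_i}\in C_{n,i}\}$ have probabilities $Q_g(C_{n,i})$, which sum to one over $i\le n$. On $\Omega_{n,i}$ we have, a.s.\ for every $j\le n$,
\begin{equation}\label{eq:best}
s(X_{h_i},X_{h_j})>\tau_{h_ih_j}(X_{h_i})\ge\tau_{gh_j}(X_{h_i}).
\end{equation}
If $\Omega_{n,j}$ also occurs, then \eqref{eq:cells} and \eqref{eq:best} give $X_{h_i}\in C_{n,j}$, so $j=i$. These events thus form a partition, up to null sets.

Put $Y_n=X_{h_i}$ on $\Omega_{n,i}$. By \eqref{eq:best}, $(g,Y_n)$ is compatible with $(h_j,X_{h_j})$ for all $j\le n$. By \eqref{eq:cells} and Lemma \ref{le:germ}, the distribution of $Y_n$ agrees with $Q_g$ on $\calI(\tau_n)$.

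\emph{Step 3: Passage to the limit.}
Put $\sigma_n=\tau_n(Y_n)$ and let $l\ge n$. On $\Omega_{n,i}$, the pair $(g,Y_l)$ is compatible with $(h_i,Y_n)$, which says that $s(Y_l,Y_n)>\sigma_n$. In particular $\sigma_l\ge\tau_n(Y_l)=\sigma_n$. If $(\sigma_n)$ is constant from some least index $n_0$ on, set $Y=Y_{n_0}$. Otherwise let $Y$ agree with $Y_n$ before $\sigma_n$ for every $n$, and take the default value afterwards. In both cases $s(Y,Y_n)>\sigma_n$ for every $n$. So the distribution of $Y$ agrees with $Q_g$ on each of the increasing $\sigma$-algebras $\calI(\tau_n)$, and hence on the $\sigma$-algebra $\calI$ that they generate.

\emph{Step 4: Correcting the remainder of the path.}
Let $\tau=\sup_n\tau_n$. Let $\chi(a)$ be $1$ if this supremum is attained at $a$, and $0$ otherwise. Define
\[ T_k(a):=\big(\chi(a),\ \tau(a),\ a^{\tau(a)+\chi(a)/k}\big),\qquad k\ge1. \]
Every tail event $C$ of the sequence $(T_k)$ belongs to $\calI$. Indeed, $\chi$, $\tau$, and $a^{\tau(a)}$ are $\calI$-measurable, so $C\cap\{\chi=0\}\in\calI$. Moreover, if $\tau_n(a)=\tau(a)<s(a,a')$, then $T_k(a)=T_k(a')$ for all large $k$ and $\tau_n(a')=\tau(a')$. Thus $C\cap\{\tau_n=\tau\}\in\calI(\tau_n)$.

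By Goldstein's theorem and disintegration, there is a Borel function $X_g$ of $(Y,V)$, with distribution $Q_g$, such that a.s.\ $T_k(X_g)=T_k(Y)$ for all large $k$. For either value of $\chi$, this gives $s(X_g,Y)>\tau_n(Y)=\sigma_n$ for every $n$. Hence $s(X_g,Y_n)>\tau_{gh_n}(Y_n)$. Since $(g,Y_n)$ is compatible with $(h_n,X_{h_n})$, so is $(g,X_g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:distribution}]
Well-order $\G$, and take independent uniform variables $(V_g)_{g\in\G}$ on a product space. Transfinite recursion with Lemma \ref{le:step} gives random paths $X_g$ with distributions $Q_g$, any two of which are a.s.\ compatible.

Every measurable set of pure strategies has the form
\[ \{f\colon(\text{play of $f$ against }h)_{h\in\calH}\in C\}, \]
with $\calH$ countable and $C\subseteq A^{\calH}$ Borel. Give it the mass $P((X_h)_{h\in\calH}\in C)$. Countably many such sets can be written with a common $\calH$, and by Lemma \ref{le:extend} the vector $(X_h)_{h\in\calH}$ is a.s.\ the vector of plays of some pure strategy. Equalities, disjointness, and countable unions of these sets therefore carry over, a.s., to the corresponding events. So the mass is well defined and countably additive, and it is the desired lottery.
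\end{proof}

\begin{remark}\label{re:example}
In Theorem \ref{th:distribution} one cannot replace lotteries by mixed strategies. Take $A=B=\R^D$, write $\bar x$ for the constant path, and put $\gamma_g(x)=g(\bar x)_0$. Draw $x$ uniformly from $(0,1)$. Let $Q_g$ be the distribution of the path that equals $x$ before time $1/2$ and afterwards equals the approximate derivative of $\gamma_g$ at $x$, or $0$ if there is none. At almost every point where two measurable functions agree, their approximate derivatives agree or both fail to exist. So $Q$ is a distribution strategy.

Suppose that a mixed strategy $\mu$ induces $Q$. By strict causality, $x(r)=\mu(r,b)_0$ does not depend on $b$. The environments $a\mapsto\bar c$ show that $\mu(r,\bar c)_{1/2}=0$ for almost every $(r,c)$. The environments $a\mapsto\overline{c+a_0}$ show that $\mu(r,\overline{c+x(r)})_{1/2}=1$ for almost every $(r,c)$. This contradicts the translation invariance of Lebesgue measure.
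\end{remark}

\section{Equivalence and Control Problems}
\label{section:problems}

In this section the player is Nature, who observes a control and produces a signal in $E=\R^d$. A pure strategy of Nature is a law of motion, and an environment is a feedback.

A \emph{control} is a measurable function $u$ from $[0,1)$ to a Euclidean space, with $|u|\le K$ for a fixed $K$. It is coded by its primitive. Let $\Delta_mu$ be the control that vanishes on the first interval of the grid of order $m$, and on each later interval equals the average of $u$ over the preceding one. The operators $\Delta_m$ are contractions of $L^2$ and converge strongly to the identity.

\begin{definition}
A \emph{modulus} is an increasing sequence $\bm=(m_n)_{n\ge1}$ of integers with $m_n\ge2n$. A control $u$ is \emph{$\bm$-regular} if $\|u-\Delta_{m_n}u\|_2=O(2^{-n})$.
\end{definition}

This is a mild restriction. Strong convergence is uniform on compact sets, so any $\sigma$-compact set of controls in $L^2$ is regular for some modulus. By the Borel--Cantelli Lemma, given countably many distributions over controls, some modulus makes almost every control regular under each of them.

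For a concrete case, extend $u$ by zero to negative times. Then
\[ \|u-\Delta_mu\|_2\le2\sup_{0\le\ep\le2^{1-m}}\|u-u(\cdot-\ep)\|_2. \]
So the modulus $m_n=2^n$ covers every control with $\|u-u(\cdot-\ep)\|_2=O(1/\log(1/\ep))$. This includes all H\"older continuous controls and all controls of bounded variation. It also includes all controls that are constant on each interval $(2^{-k-1},2^{-k}]$, such as those of Tsirelson's example with these division points.

Call an environment $g$ \emph{uniformly regular} if $\sup_a\|g(a)-\Delta_{m_n}g(a)\|_2=O(2^{-n})$.

\begin{lemma}\label{le:truncate}
For every environment $g$ there are uniformly regular environments $g^j$ and increasing Borel sets $C_j\subseteq\{g^j=g\}$ whose union is $\{a\colon g(a)\text{ is $\bm$-regular}\}$. The control $g^j(a)$ follows $g(a)$ up to some time and then takes a prescribed constant value.
\end{lemma}

\begin{proof}
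With $u=g(a)$, switch to the constant at the time
\[ \theta_j(a):=\max\Big\{t\le1\colon\int_0^t|u-\Delta_{m_n}u|^2\le j4^{-n}\text{ for all }n\Big\}, \]
and put $C_j=\{\theta_j=1\}$. The rule is nonanticipative. Let $v$ be the resulting control. The difference $v-\Delta_{m_n}v$ equals $u-\Delta_{m_n}u$ before $\theta_j$, is bounded by $2K$, and vanishes after $\theta_j+2^{1-m_n}$. Its squared norm is thus at most $(j+8K^2)4^{-n}$.
\end{proof}

\subsection{On Brownian Signals}

Let $B$ be the set of all $\R^d$-valued controls. The restriction of an environment to continuous paths is a progressively measurable functional bounded by $K$; a version is obtained by differentiating the primitive from the left. Conversely, every such functional extends to an environment: use the zero control from the time $\sup\{t\colon a\text{ is uniformly continuous on }D\cap[0,t)\}$ on.

Let $W$ be Wiener measure. By Girsanov's Theorem, the weak solution of \eqref{eq:sde} has the distribution $W_g$ given by
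\[ \frac{\rmd W_g}{\rmd W}(a)=\exp\Big(\int_0^1g_t(a)\cdot\rmd a_t-\frac12\int_0^1|g_t(a)|^2\,\rmd t\Big). \]

\begin{theorem}\label{th:brownian}
\begin{enumerate}[(a)]
\item There is a lottery whose play against every environment $g$ has distribution $W_g$.
\item For every modulus $\bm$ there is a mixed strategy $\mu$ such that $Q^\mu_g=W_g$ whenever $g(a)$ is $\bm$-regular for $W$-almost every $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\{g=h\}$ the martingale $\int(g-h)\cdot\rmd a$ has zero quadratic variation, so it vanishes there a.s. The two densities therefore agree on $\{g=h\}$, and $(W_g)$ is a distribution strategy. Theorem \ref{th:distribution} gives (a).

For (b), let $\beta^n$ be the following discrete behavior strategy of order $m_n$. On each interval it runs a Brownian motion with the constant drift $\Delta_{m_n}u$, where $u$ is the observed control. The segment starts at the left limit of the past path, or at $0$ if there is none. Then $Q^{\beta^n}_g=W_{\Delta_{m_n}g}$.

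The relative entropy of $W_g$ with respect to $W_h$ is $\frac12\int\|g(a)-h(a)\|_2^2\,W_g(\rmd a)$. By Pinsker's inequality,
\[ \|W_g-W_h\|\le\tfrac12\sup_a\|g(a)-h(a)\|_2. \]
For a uniformly regular $g$ we obtain $\|Q^{\beta^n}_g-W_g\|=O(2^{-n})$. So \eqref{eq:summable} holds, and the mixed strategy of Theorem \ref{th:behavior} satisfies $Q^\mu_g=W_g$.

For a general $g$, apply Lemma \ref{le:truncate}. Both $Q^\mu$ and $(W_g)$ are distribution strategies, so on Borel subsets of $C_j$ we have $Q^\mu_g=Q^\mu_{g^j}=W_{g^j}=W_g$. Under the hypothesis of (b), $W_g(C_j)\to1$. The two probability measures are therefore equal.
\end{proof}

In part (b), the equation $X=\mu(r,g(X))$ has exactly one solution for every seed $r$ and every feedback $g$. The modulus is needed only to identify its distribution. For Tsirelson's feedback, the solution is a Borel function of the seed and is a weak solution of \eqref{eq:sde}. This is consistent with Tsirelson's result, because the Brownian motion $X-\int g_t(X)\,\rmd t$ varies with $g$ and need not determine the seed.

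\subsection{On L\'evy Signals}

Let $U$ be a finite set of actions, identified with the standard basis of $\R^U$, and take $K=1$. For $u\in U$, let $P^u$ be the distribution on $A$ of a L\'evy process with exponent $\psi_u$, so that $e^{i\xi\cdot a_t}$ has mean $e^{t\psi_u(\xi)}$. Fix a modulus $\bm$, and let $B$ be the set of $\bm$-regular controls with values in $U$. It contains the constant controls.

A distribution on $A$ \emph{solves the martingale problem for $g$} if, for every $\xi\in\R^d$,
\begin{equation}\label{eq:mart}
\exp\Big(i\xi\cdot a_t-\int_0^t\psi_{g_y(a)}(\xi)\,\rmd y\Big),\qquad t\in D,
\end{equation}
is a martingale that starts at $1$, in the filtration of the coordinates.

\begin{theorem}\label{th:levy}
The following conditions are equivalent.
\begin{enumerate}[(a)]
\item No two of the measures $P^u$ are mutually singular.
\item There is a mixed strategy $\mu$ such that $Q^\mu_g$ solves the martingale problem for every $g\in\G$.
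\item There is a distribution strategy that yields $P^u$ against the constant control $u$, for every $u\in U$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a constant control the martingale problem determines the distribution, so (b) implies (c).

Recall that the Hellinger affinity of two distributions is $\rho=\int\sqrt{\rmd Q\,\rmd Q'}$. It vanishes exactly when they are mutually singular, and $\|Q-Q'\|\le\sqrt{1-\rho^2}$. Let $\rho_{uv}(t)$ be the affinity of the distributions of $a^t$ under $P^u$ and $P^v$. Since increments are stationary and independent,
\begin{equation}\label{eq:affinity}
\rho_{uv}(2^{-m})^{2^m}=\rho_{uv}(1).
\end{equation}

Assume (c), and suppose that $P^u$ and $P^v$ are mutually singular. By \eqref{eq:affinity}, for every $m$ there is an event $S_m$, determined by $a^{2^{-m}}$, with $P^u(S_m)=1$ and $P^v(S_m)=0$. The event $\limsup S_m$ belongs to $\calI(0)$ and separates the two measures, contrary to Lemma \ref{le:germ}. So (a) holds.

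Assume (a). By \eqref{eq:affinity} there is $\kappa<\infty$ with $\rho_{uv}(2^{-m})\ge\exp(-\kappa2^{-m})$ for all $u,v,m$. For a control $u$, let $u^{(n)}$ be obtained by rounding $\Delta_{m_n}u$ to the nearest element of $U$, with a fixed rule for ties. Then
\begin{equation}\label{eq:round}
\lambda(u^{(n)}\ne u)\le2\|u-\Delta_{m_n}u\|_2^2.
\end{equation}
Let $\beta^n$ continue the path, on each interval of order $m_n$, with the L\'evy process selected by $u^{(n)}$. Let $\mu$ be given by Theorem \ref{th:behavior}.

First let $g$ be uniformly regular. By \eqref{eq:round}, there is $c$ such that $\lambda(u^{(n)}\ne u^{(n+1)})\le c4^{-n}$ for every $u=g(a)$. View both $\beta^n$ and $\beta^{n+1}$ on the grid of order $m_{n+1}$. At each stage the affinity of their kernels is $1$ if they select the same action, and at least $\exp(-\kappa2^{-m_{n+1}})$ otherwise. The affinity of $Q^{\beta^n}_g$ and $Q^{\beta^{n+1}}_g$ is the expected product of these one-stage affinities, when each segment is drawn from the normalized geometric mean of the two kernels. It is therefore at least $\exp(-\kappa c4^{-n})$.

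Hence $\|Q^{\beta^{n+1}}_g-Q^{\beta^n}_g\|=O(2^{-n})$, and $Q^{\beta^n}_g\to Q^\mu_g$ in total variation. Under $Q^{\beta^n}_g$, the process \eqref{eq:mart} with $g(a)^{(n)}$ in place of $g(a)$ is a martingale. These processes are uniformly bounded, and by \eqref{eq:round} they converge to \eqref{eq:mart} uniformly in $a$. So $Q^\mu_g$ solves the martingale problem.

For a general $g$, the sets $C_j$ of Lemma \ref{le:truncate} increase to $A$. The measures $Q^\mu_{g^j}$ and $Q^\mu_g$ agree on $C_j$, and so do the uniformly bounded processes \eqref{eq:mart} for $g^j$ and $g$. Since $Q^\mu_g(C_j)\to1$, the martingale property passes to the limit. This proves (b).
\end{proof}

Condition (a) holds when the actions affect the drift of a nondegenerate Brownian motion, or the rate and jump distribution of a compound Poisson process. It fails when they affect the volatility. In that case, by Lemma \ref{le:local}, no random law of motion of any kind has both the correct distributions under constant controls and an a.s.\ unique, measurable play against every feedback.

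\section{Game Equivalence}
\label{section:games}

Equivalence was defined against one environment at a time. We now show that it is preserved when all players randomize.

\begin{definition}
A \emph{game form} consists of finitely many players $i=1,\dots,N$, one of whom may be Nature, path spaces $A_i=E_i^D$, Borel sets of paths $B_i$, and nonanticipative Borel observation maps $o_i\colon\prod_jA_j\to B_i$. A \emph{play} of a profile $(f_i)$ is a path $a=(a_i)$ with $a_i=f_i(o_i(a))$ for every $i$.
\end{definition}

Monitoring may be perfect or imperfect, and it may be instantaneous.

\begin{theorem}\label{th:games}
In a game form, every profile of pure strategies has exactly one play. Every profile $\mu=(\mu_i)$ of mixed strategies with independent seeds induces a distribution $\Pi(\mu)$ over plays, and
\begin{equation}\label{eq:games}
\|\Pi(\mu)-\Pi(\mu')\|\le\sum_{i=1}^N\sup_g\|Q^{\mu_i}_g-Q^{\mu'_i}_g\|.
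\end{equation}
In particular, replacing mixed strategies by equivalent ones does not change $\Pi$. For every profile of behavior strategies, the outcome distributions of the approximating discrete profiles converge in total variation, and the limit is induced by any profile of equivalent mixed strategies.
\end{theorem}

\begin{proof}
The map $a\mapsto(f_i(o_i(a)))_i$ is strictly causal, so Lemma \ref{le:play} gives a unique play. For mixed strategies the play is a Borel function of the seeds, because its graph is Borel.

Fix $i$ and the seeds of the other players. For each $a_i$, the equations of the other players have a unique solution $c(a_i)$, again by Lemma \ref{le:play}, and $c$ is Borel. It is also nonanticipative. Indeed, suppose that $t=s(c(a_i),c(a'_i))<s(a_i,a'_i)$. Then the full paths $(a_i,c(a_i))$ and $(a'_i,c(a'_i))$ split at $t$, and strict causality gives $s(c(a_i),c(a'_i))>t$, a contradiction.

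Thus $g(a_i)=o_i(a_i,c(a_i))$ is an environment of player $i$. The play of the game is $(X,c(X))$, where $X$ is the play of player $i$ against $g$. Replacing $\mu_i$ by $\mu'_i$ changes its distribution by at most $\|Q^{\mu_i}_g-Q^{\mu'_i}_g\|$. Integrating over the other seeds, and replacing the strategies one at a time, we obtain \eqref{eq:games}. The last assertion follows from \eqref{eq:games}, Lemma \ref{le:aumann}, and Theorem \ref{th:behavior}.
\end{proof}

When the players learn about each other only through a Brownian signal, only Nature needs to be strictly causal. Suppose that the drift of the signal is a bounded Borel function of time, the current signal, and the current actions, and that each player chooses his action as any progressively measurable functional of the coordinates he observes. Every profile of such feedback strategies defines an environment for Nature, so Theorem \ref{th:brownian} gives the following.

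\begin{corollary}
In such a game there is one lottery of Nature under which every profile of feedback strategies has a unique play, distributed as in the weak formulation. For bounded Borel payoffs, the two formulations thus have the same expected payoffs and the same Nash equilibria in nonrandomized feedback strategies.
\end{corollary}

If the players also use private seeds, in a jointly Borel way, Nature can use the mixed strategy of Theorem \ref{th:brownian}(b). The play is then a Borel function of all the seeds. By Fubini's Theorem it has the distribution of the weak formulation whenever the drift is $\bm$-regular for almost every choice of the players' seeds and $W$-almost every signal.

\end{document}
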